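# Intersections of Halfspaces on Gaussian Inputs: Sample Complexity and Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much data is needed to learn an intersection of $K$ halfspaces in $\mathbb R^d$ under the standard Gaussian distribution, and how much data such an intersection can memorize. The VC dimension of the class is $\Theta(Kd\log K)$. On Gaussian inputs, the correct quantity is $Kd\log\log K$.

1. *Learning.* For $K\le e^{\sqrt d}$, the agnostic sample complexity is $\Theta(Kd\log\log K/\varepsilon^2)$. In high dimension, the realizable sample complexity is $\Theta(Kd\log\log K/\varepsilon)$.
2. *Memorization.* In high dimension there is a sharp threshold at $\frac12Kd\log_2\log K$ Gaussian points. Below it every labeling is realizable, and above it almost none is.

Our method also shows that majorities of $K$ halfspaces realize every labeling of $(\frac12-o(1))Kd\log_2K$ Gaussian points in high dimension. This improves Baum's bound for arbitrary labels by a factor of order $\log K$, which is optimal.

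## 1 Introduction

We study the class $\mathcal P(d,K)$ of intersections of $K$ closed halfspaces in $\mathbb R^d$. We call its members *polytopes*. They are the one-hidden-layer threshold networks whose output gate is an AND. Inputs are drawn from the standard Gaussian measure $\gamma$.

A learner receives i.i.d. examples $(x,y)$ with $x\sim\gamma$. With probability at least $3/4$, it must return a classifier whose error exceeds that of the best polytope by at most $\varepsilon$. It may be improper and computationally unbounded. Let $n_{\rm ag}(d,K,\varepsilon)$ be the least sample size for which this is possible under every distribution of the labels. Let $n_{\rm re}(d,K,\varepsilon)$ be the same quantity when the labels are given by a polytope.

Blumer, Ehrenfeucht, Haussler and Warmuth [BEHW89] bounded the VC dimension of $\mathcal P(d,K)$ by $O(Kd\log K)$. Thirty years later, the factor $\log K$ was shown to be necessary for specially constructed point sets [CMK19]. As far as we know, it has remained open whether this factor, or any growing factor, is needed for Gaussian inputs. The question matters for two reasons.

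1. Gaussian polytopes are a standard benchmark in distribution-specific learning [Vem10, KOS08]. Their sample complexity is the baseline against which algorithms should be measured.
2. The same factor governs memorization. Counting allows a threshold network to store about $\log_2K$ labels per weight, while the known constructions for arbitrary labels on generic inputs store a constant number.

### 1.1 Main results

#### 1.1.1 Sample complexity

**Theorem 1.1.** *There are universal constants $K_0,\varepsilon_0>0$ such that, for $K_0\le K\le e^{\sqrt d}$ and $\varepsilon\le\varepsilon_0$,*
$$n_{\rm ag}=\Theta\Big(\frac{Kd\log\log K}{\varepsilon^2}\Big),\qquad \Omega\Big(\frac{Kd\log\log K}{\varepsilon}\Big)\le n_{\rm re}\le O\Big(\frac{Kd}{\varepsilon}\log\frac{\log K}{\varepsilon}\Big).$$
*If in addition $d\ge K^3$ and $\varepsilon\ge e^{-\sqrt d}$, then $n_{\rm re}=\Theta(Kd\log\log K/\varepsilon)$.*

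The proof is in Section 7. The range of $K$ cannot be extended by much: for constant $\varepsilon$, all convex sets are learnable from $d^{O(\sqrt d)}$ examples [KOS08].

#### 1.1.2 A sharp threshold for shattering

**Theorem 1.2.** *For every $\eta\in(0,1/2)$, all sufficiently large $K$ and all $d\ge K^3$, a sample of $N$ Gaussian points satisfies the following with probability at least $1-e^{-cd}$.*

1. *If $N\le(\frac12-\eta)Kd\log_2\log K$, then $\mathcal P(d,K)$ shatters the sample.*
2. *If $N\ge(\frac12+\eta)Kd\log_2\log K$, then $\mathcal P(d,K)$ realizes at most a $2^{-d}$ fraction of its labelings.*

The two items are proved in Sections 5 and 6. To first order, labels chosen by an adversary who sees the points are no harder to fit than random labels. For a single halfspace the two thresholds are about $d$ and $2d$ [Cov65].

#### 1.1.3 Majority in place of intersection

A *majority of $K$ halfspaces* accepts the points lying in more than $K/2$ of them.

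**Theorem 1.3.** *For every $\eta\in(0,1/2)$, all sufficiently large $K$ and all $d\ge K^7$, majorities of $K$ halfspaces shatter a sample of $N\le(\frac12-\eta)Kd\log_2K$ Gaussian points with probability at least $1-e^{-cd}$.*

The proof is in Section 5. By counting, this class shatters no set of more than $(1+o(1))Kd\log_2K$ points [Cov65, MD89]. Thus the output gate changes the order of the capacity on Gaussian inputs, although both classes have VC dimension $\Theta(Kd\log K)$.

### 1.2 Related work

#### 1.2.1 Learning under a fixed distribution

Benedek and Itai [BI91] related learning under a fixed distribution to covering numbers. Long [Lon95, Lon03] proved the tight bound $\Theta(d/\varepsilon)$ for one homogeneous halfspace under the uniform distribution. Theorem 1.1 is its counterpart for intersections. Klivans, O'Donnell and Servedio [KOS08] used Nazarov's surface area bound to obtain a learning algorithm for polytopes. All of our upper bounds rely on Nazarov's bound, and the agnostic one is a short consequence of it.

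#### 1.2.2 Memorization with one hidden layer

Baum [Bau88] showed that about $N/d$ threshold units fit any labeling of $N$ points in general position, and that some such point sets require this many. Bubeck, Eldan, Lee and Mikulincer [BELM20] obtained the same order for ReLU units. We know of no earlier one-hidden-layer construction of width $o(N/d)$ for all labelings of Gaussian points.

For random labels and majorities without biases, replica calculations predict capacity of order $Kd\sqrt{\log K}$; see [Urb97] and the account in [NO24]. Stojnic [Sto23] gives upper bounds for the treelike version of that model.

#### 1.2.3 Second moments and concentration

The closest result to Theorem 1.2 is due to Montanari, Zhong and Zhou [MZZ21]. They show that a halfspace at a large distance $t$ from the origin can avoid about $d\log t/\gamma((t,\infty))$ Gaussian points. Their lower bound is a second moment argument, and it corresponds to one facet and one fixed labeling. Second moments for slab constraints appear in [APZ19].

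The observation that many nearly orthogonal solutions improve concentration comes from spin glass theory [Sub18, HS23]. We use it to treat all labelings at once.

## 2 Technical overview

**Why $\log\log K$?** In a random polytope of constant measure, each facet cuts off measure about $1/K$. It therefore lies at distance $t\approx\sqrt{2\log K}$ from the origin. Turning the facet by an angle of order $1/t$ replaces a constant fraction of what it cuts off. So it has roughly $t^d$ distinguishable positions, and it carries about $\frac12d\log_2\log K$ bits. For a slab of measure $1/K$ the corresponding angle is $1/K$.

**Shattering.** We remove the points that should lie outside the polytope, one facet at a time. The remaining set depends on the data, so a good facet must exist for exponentially many sets simultaneously. A second moment argument succeeds only with constant probability. However, it supplies many nearly orthogonal solutions, and a perturbation of the data matrix cannot move all of them by much. Gaussian concentration then makes failure rare enough for a union bound.

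**Upper bounds.** Nazarov's inequality lets us round the normals to precision $1/\mathrm{polylog}\,K$. For the sharp constant we rotate all the normals together. To remove $\log(1/\varepsilon)$ from the realizable bound, we show that even a very large sample has no large shattered subset. Such a subset would contain a long chain of atypical projections, each unlikely given the previous ones.

## 3 Definitions and technical background

### 3.1 Notation

Logarithms are natural unless a base is shown. The letters $c,C$ denote positive universal constants. We assume throughout that $K$ is large, and $o(1)$ refers to $K\to\infty$, uniformly over the allowed $d$.

The matrix $X\in\mathbb R^{N\times d}$ has independent standard Gaussian rows $x_1,\dots,x_N$. A polytope $P$ with unit normals $w_j$ and offsets $b_j$ is the set $\{F_P\le0\}$, where
$$F_P(x)=\max_{j\le K}\,(\langle w_j,x\rangle-b_j).$$
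The distance between two sets is the Gaussian measure of their symmetric difference. We write $\Gamma=\sqrt{2\log K}+2$.

### 3.2 Known results

**Fact 3.1** (Nazarov; see [KOS08, CCK17]). *For every $P\in\mathcal P(d,K)$ and every interval $I$ of length $h$, we have $\gamma(F_P\in I)\le h\Gamma$.*

**Fact 3.2** (Gaussian concentration [Led01]). *If $\Pr[X\in\mathcal E]\ge a>0$ and $R>0$, then with probability at least $1-e^{-R^2/2}$ the Frobenius distance from $X$ to $\mathcal E$ is less than $R+\sqrt{2\log(1/a)}$.*

**Fact 3.3** (Kashin, Garnaev–Gluskin; see [FR13, Chapters 9–10]). *Let $N>d$ and $\sigma=C\sqrt{\log(eN/d)/d}$. With probability at least $1-2e^{-cd}$, every $a\in\ker X^\top$ satisfies $\|a\|_2\le\sigma\|a\|_1$.*

On this event, duality gives for every $z\in\mathbb R^N$
$$\min_u\|Xu-z\|_\infty=\max\{\langle a,z\rangle:X^\top a=0,\ \|a\|_1\le1\}\le\sigma\min_w\|Xw-z\|_2.\tag{1}$$

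**Fact 3.4** (One-inclusion predictor [HLW94]). *In the realizable case, there is a learner whose expected error after $n-1$ examples is at most $2\,\mathbb E[D_n]/n$. Here $D_n$ is the size of the largest shattered subset of $n$ i.i.d. inputs.*

### 3.3 Two correlated directions

Let $q$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$, with $d\ge12$. Its density is at most $\sqrt d\,(1-q^2)^{(d-3)/2}$. This gives the first estimate below, and the other two are standard:
$$\mathbb E\big[(1+dq^2)(1-q^2)^{-d/4}\big]\le C,\qquad \Pr[1-q^2\le\theta^2]\le\theta^{d-1},\qquad \mathbb Ee^{sq}\le e^{s^2/2d}.\tag{2}$$

For $t\ge1$ and $p=\gamma((t,\infty))$, we use the Mills bound $e^{-t^2/2}/\sqrt{2\pi}\le(t+1)p$.

**Lemma 3.5.** *Let $t$ be large, let $z,z'$ be standard Gaussians with correlation $q$, and set $\kappa(q)=\Pr[z'>t\mid z>t]$. Then*
$$\kappa(q)\le e^{-t^2(1-q)/4}\qquad\text{and}\qquad\kappa(q)\le Cp\,e^{2t^2\max(q,0)}.$$

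*Proof.* We have $p\kappa(q)\le\Pr[z+z'>2t]=\Pr[z>t\sqrt{2/(1+q)}]$. The first bound follows because $s\mapsto e^{s^2/2}\Pr[z>s]$ is decreasing.

By Plackett's identity, the derivative of $p\kappa(q)$ is $e^{-t^2/(1+q)}/(2\pi\sqrt{1-q^2})$. It is positive, and on $[0,1/2]$ it is at most $Ct^2p^2e^{qt^2}$. Since $\kappa(0)=p$, this proves the second bound for $q\le1/2$. For $q>1/2$, use $pe^{t^2}\ge1$. ∎

## 4 A second moment bound with very small failure probability

Let $\varphi_1,\dots,\varphi_N$ be bounded probability densities with respect to $\gamma$ on $\mathbb R$, each satisfying $\int z\varphi_i(z)\,d\gamma=0$. Let $\nu$ be the law on $\mathbb R^N$ with density $L(z)=\prod_i\varphi_i(z_i)$ with respect to $\gamma$. For $q$-correlated standard Gaussians $z,z'$, set
$$\chi(q)=\sum_{i=1}^N\big(\mathbb E[\varphi_i(z)\varphi_i(z')]-1\big).$$

**Lemma 4.1.** *Let $d\ge12$ and $0<\theta\le1/2$, and put $\rho=\sqrt{1-\theta^2}$. Suppose that*

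(a) $\mathrm{KL}(\nu\|\gamma)+2\sqrt{\chi(1)}\le(d-1)\log(1/\theta)-\log d$;

(b) $\chi(\rho)\le d/8$;

(c) *$S\subseteq\mathbb R^N$ is closed and $\nu(S)\ge3/4$.*

*Then for every $R\ge1$, with probability at least $1-e^{-R^2/2}$, there are $w\in\mathbb R^d$ and $z\in S$ with $\|Xw-z\|_2\le CRd^{-1/4}$.*

*Proof.* Under $\nu$, the variable $\log L$ has mean $\mathrm{KL}(\nu\|\gamma)$. Its variance is at most $\chi(1)$, because $x\log^2x\le(x-1)^2$. By Chebyshev's inequality, the set
$$S'=S\cap\{L\le\theta^{-(d-1)}/d\}$$
has $\nu(S')\ge1/2$. Put $G=L\cdot1_{S'}$. Integrating over uniform unit vectors, define
$$Z=\int G(Xw)\,dw,\qquad Y=\iint\big(1+d\langle w,w'\rangle^2\big)G(Xw)G(Xw')\,dw\,dw'.$$
Then $\mathbb EZ\ge1/2$ and $Z^2\le Y$.

We first bound $\mathbb EY$. The Hermite expansion gives $\chi(q)=\sum_{k\ge2}c_kq^k$ with $c_k\ge0$. The linear term vanishes because the densities are centered. Let $q=\langle w,w'\rangle$. If $|q|\le\rho$, then $\chi(q)\le(q/\rho)^2\chi(\rho)\le dq^2/4$, and so
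$$\mathbb E[G(Xw)G(Xw')]\le e^{\chi(q)}\le(1-q^2)^{-d/4}.$$
If $|q|>\rho$, the same expectation is at most $\sup G\le\theta^{-(d-1)}/d$. By (2), $\mathbb EY\le C_0$ for a universal $C_0$.

The Paley–Zygmund inequality gives $\Pr[Z\ge1/4]\ge1/(16C_0)$. By Markov's inequality, the set of matrices
$$\mathcal E=\{Z\ge1/4,\ Y\le32C_0^2\}$$
therefore has probability at least $1/(32C_0)$.

Fix $X'\in\mathcal E$, and let $\mu$ be the law on the sphere with density $G(X'w)/Z$. Then $X'w\in S$ for $\mu$-almost every $w$. The matrix $\Sigma=\mathbb E_\mu ww^\top$ satisfies
$$\|\Sigma\|_{\rm op}^2\le\|\Sigma\|_F^2=\mathbb E_{\mu\otimes\mu}\langle w,w'\rangle^2\le\frac{Y}{dZ^2}\le\frac Cd.$$
Hence every matrix $\Delta$ satisfies $\mathbb E_\mu\|\Delta w\|_2^2\le Cd^{-1/2}\|\Delta\|_F^2$.

By Fact 3.2, with probability at least $1-e^{-R^2/2}$ we can write $X=X'+\Delta$ with $X'\in\mathcal E$ and $\|\Delta\|_F\le CR$. Choose $w$ with $X'w\in S$ and $\|\Delta w\|_2\le CRd^{-1/4}$, and take $z=X'w$. ∎

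## 5 Shattering Gaussian points

We prove Theorem 1.2(1) and Theorem 1.3 together. Fix $\eta\in(0,1/10)$, and use the following parameters.

| Case | Region | Dimension | $m$ | $\theta$ |
|---|---|---|---|---|
| H | open halfspace | $d\ge K^3$ | $K$ | $(\log K)^{-(1-\eta)/2}$ |
| S | open slab | $d\ge K^7$ | $\lfloor K/2\rfloor$ | $K^{-(1-\eta)}$ |

In both cases set
$$\lambda=\log(1/\theta)-1,\qquad N=\lfloor(1-5\eta)\,md\lambda/\log2\rfloor.$$
In this section, $\tilde O$ and $\tilde\Theta$ hide powers of $\log K$ and constants depending on $\eta$.

### 5.1 Finding one region

**Lemma 5.1.** *With probability at least $1-e^{-cd}$, inequality (1) holds, and so does the following. Let $U,V\subseteq[N]$ be any disjoint sets with $a:=|U|\ge N/\log^3K$, and put $B=|V|+\eta N$. Then some region contains no $x_i$ with $i\in V$, and contains $x_i$ for at least*
$$s=\frac{(1-2\eta)\lambda d}{\log(1+B/a)}$$
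*indices $i\in U$.*

*Proof.* Fix $U$ and $V$ for now. Put
$$\beta=B/a\le2\log^3K,\qquad p=\frac{\lambda d}{(a+B)\log(1+\beta)}.$$
The denominator is at least $B\ge\eta N$ and at most $\tilde O(N)$, so $p=\tilde\Theta(1/K)$.

*The target set.* We choose sets $I\subset J\subset\mathbb R$ with $\gamma(J)=p$, separated by a gap $r$.

- In Case H, let $J=(t,\infty)$, $r=1/\log K$ and $I=[t+r,\infty)$. Here $t^2=(2+o(1))\log K$.
- In Case S, let $J=(-\delta,\delta)$, $r=\eta\delta$ and $I=[-\delta+r,\delta-r]$. Here $\delta=\tilde\Theta(1/K)$.

In both cases $\gamma(I)\ge(1-\eta)p$, using the Mills bound in Case H. Let $S$ consist of the $z\in\mathbb R^N$ such that $z_i\notin J$ for all $i\in V$, and $z_i\in I$ for at least $s$ indices $i\in U$.

*The densities.* Fix a bounded odd function $g$ supported on $[-1,1]$ with $\int zg\,d\gamma=1$. Let $\omega=\int_Jz\,d\gamma$. This is $\tilde O(1/K)$ in Case H and zero in Case S. The function
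$$\psi=1_J-p-\omega g$$
satisfies $\int\psi\,d\gamma=\int z\psi\,d\gamma=0$. It equals $1-p$ on $J$, and it has absolute value $\tilde O(1/K)$ off $J$. Define
$$\varphi_i=1+\beta\psi\quad(i\in U),\qquad\varphi_i=1-\frac{\psi}{1-p}\quad(i\in V),\qquad\varphi_i=1\quad\text{otherwise}.$$
These are centered probability densities. We check the three conditions of Lemma 4.1.

*Condition (c).* For $i\in V$, the density $\varphi_i$ vanishes on $J$. Under $\nu$, the number of $i\in U$ with $z_i\in I$ is binomial with mean at least
$$(1-\eta)(1-p)\,p\,(a+B)=\frac{(1-\eta)(1-p)}{1-2\eta}\,s.$$
Since $s\to\infty$ and $p\to0$, Chebyshev's inequality gives $\nu(S)\ge3/4$.

*Condition (b).* The function $\psi$ differs from $1_J$ by $\tilde O(1/K)$ everywhere. Therefore
$$\chi(q)=\Big(a\beta^2+\frac{|V|}{(1-p)^2}\Big)\mathbb E[\psi(z)\psi(z')]\le\tilde O(d)\Big(\Pr[z'\in J\mid z\in J]+\frac1K\Big).$$
Take $q=\rho$, so that $1-\rho\ge\theta^2/2$. In Case H, Lemma 3.5 bounds the conditional probability by $e^{-t^2\theta^2/8}\le e^{-(\log K)^\eta/8}$. In Case S, $z'$ has standard deviation $\theta$ given $z$, so the probability is at most $\delta/\theta=\tilde O(K^{-\eta})$. Both bounds decay faster than any power of $\log K$. Hence $\chi(\rho)=o(d)$. The display also gives $\chi(1)=\tilde O(d)$.

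*Condition (a).* Let $\Phi(x)=x\log x-x+1$. It is increasing on $[1,\infty)$ and is at most $(x-1)^2$. Integrating separately over $J$ and its complement,
$$\begin{aligned}\mathrm{KL}(\nu\|\gamma)=\sum_i\int\Phi(\varphi_i)\,d\gamma&\le p|V|+pa\,\Phi(1+\beta)+\tilde O(N/K^2)\\&\le p(a+B)\log(1+\beta)+o(d)=\lambda d+o(d).\end{aligned}$$
The second inequality uses $|V|\le a\beta$. The right side of (a) is $\lambda d+d-o(d)$, so (a) holds.

*Conclusion.* Apply Lemma 4.1 with $R=2\sqrt N$ to each of the at most $3^N$ pairs $(U,V)$. The total failure probability is at most $3^Ne^{-2N}$. Intersect with the event of Fact 3.3. By (1), for every pair there are $u\in\mathbb R^d$ and $z\in S$ with
$$\|Xu-z\|_\infty\le C\sigma\sqrt N\,d^{-1/4}=\tilde O\big(\sqrt K\,d^{-1/4}\big)<r/2.$$
The last step uses $d\ge K^3$ in Case H and $d\ge K^7$ in Case S. The required region is $\{\langle u,x\rangle>t+r/2\}$ or $\{|\langle u,x\rangle|<\delta-r/2\}$, respectively. ∎

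### 5.2 Proof of Theorem 1.2(1) and Theorem 1.3

Assume the event of Lemma 5.1, and take any partition $[N]=U_0\cup V$. We cover the points indexed by $U_0$ with at most $m$ regions that avoid the points indexed by $V$.

Let $B=|V|+\eta N$, and define
$$\Psi(a)=\int_0^a\log(1+B/v)\,dv=a\log(1+B/a)+B\log(1+a/B)\le(a+B)\log2.$$
While the number $a$ of uncovered points is at least $N/\log^3K$, apply Lemma 5.1 to them. The integrand is decreasing, so each step lowers $\Psi(a)$ by at least $s\log(1+B/a)=(1-2\eta)\lambda d$. The number of steps is therefore at most
$$\frac{(1+\eta)N\log2}{(1-2\eta)\lambda d}\le\frac{(1+\eta)(1-5\eta)}{1-2\eta}\,m\le(1-2\eta)m.$$

Split the remaining points into groups $T$ of size at most $cd/\log K$, with $c$ small enough that $\sigma\sqrt{|T|}\le1/3$. This takes $1+O(m\lambda/\log^2K)=o(m)$ groups. By (1), each group has a vector $u$ with $\|Xu-1_T\|_\infty\le1/3$. The halfspace $\{\langle u,x\rangle>1/2\}$ and the slab $\{|\langle u,x\rangle-1|<1/2\}$ both contain exactly the sample points of $T$. In total we have used at most $m$ regions. We pad the list to length $m$ with regions containing no sample point.

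In Case H, the complement of the union is a polytope containing exactly the points of $V$.

In Case S, write each slab as the intersection of two halfspaces whose union is $\mathbb R^d$. A point lying in $k$ slabs lies in exactly $m+k$ of these $2m$ halfspaces. If $K$ is odd, add a halfspace containing no sample point. The majority then accepts exactly the points of $U_0$.

Finally, $N$ equals $(1-5\eta)(1-\eta-o(1))$ times $\frac12Kd\log_2\log K$ in Case H, and the same factor times $\frac12Kd\log_2K$ in Case S. Since $\eta$ is arbitrary and subsets of shattered sets are shattered, both statements follow. ∎

## 6 Covering polytopes

### 6.1 Rounding each normal

For $\tau\in(0,1/2]$, put
$$h=\tau/\Gamma,\qquad\Lambda=10\sqrt{\log(K/\tau)},\qquad Q=3\Lambda/h.$$
Then $\log Q=O(\log\log K+\log(1/\tau))$. For fixed $\tau$, $\log Q=(1+o(1))\log\log K$.

Fix a grid of at most $Q$ points in $[-\Lambda,\Lambda]$ that contains both endpoints and has gaps at most $h$. Let $[b]$ be the smallest grid point that is at least $\min(b,\Lambda)$.

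Suppose that unit vectors $w_j$ are rounded to unit vectors $v_j$ with $\|w_j-v_j\|\le h/\Lambda$. The *test vectors* are the $w_j$ and the normalized nonzero differences $w_j-v_j$, so there are at most $2K$ of them. A point $x$ is *regular* if $|\langle e,x\rangle|<\Lambda$ for every test vector $e$.

**Lemma 6.1.** *Let $b_1,\dots,b_K\in\mathbb R$. If $x$ is regular and $\max_j(\langle v_j,x\rangle-[b_j])$ has absolute value greater than $2h$, then $\max_j(\langle w_j,x\rangle-b_j)$ has the same sign.*

*Proof.* Since $|\langle w_j,x\rangle|<\Lambda$, clipping $b_j$ to $[-\Lambda,\Lambda]$ changes the sign of no term. Rounding then changes each term by at most $2h$. ∎

**Lemma 6.2.** *The polytopes whose normals lie in a given $k$-dimensional subspace have a $5\tau$-cover consisting of at most $Q^{K(k+1)}$ polytopes.*

*Proof.* Round the normals to an $(h/\Lambda)$-net of the unit sphere of the subspace, which has size at most $Q^k$. Round the offsets to the grid. By Lemma 6.1, a polytope and its rounding $P'$ differ only at irregular points and on $\{|F_{P'}|\le2h\}$. The first set has measure at most $4Ke^{-\Lambda^2/2}\le\tau$. The second has measure at most $4\tau$ by Fact 3.1. ∎

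### 6.2 Rotating all the normals together

**Lemma 6.3.** *If $K\le d$, then $\mathcal P(d,K)$ has a $6\tau$-cover of size at most $(6\Gamma/\tau)^{Kd}Q^{K(K+1)}$.*

*Proof.* The $K\times d$ matrices with orthonormal rows lie in the unit ball of the operator norm. By a volume argument they have a $\tau/(2\Gamma)$-net of size at most $(6\Gamma/\tau)^{Kd}$. By Lemma 6.2, it suffices to show that every polytope $P$ is within distance $\tau$ of one whose normals lie in the row space of a net element.

Let $E$ be a $K$-dimensional subspace containing the normals of $P$. The net provides a subspace $E'$ whose principal angles $\alpha_1,\dots,\alpha_K$ with $E$ satisfy $\sin\alpha_k\le\tau/(2\Gamma)$. In particular $\alpha_k\le\tau/\Gamma$.

Let $z,z'\in\mathbb R^K$ be the coordinates of $x\sim\gamma$ along the principal vectors of $E$ and $E'$. Write $P=\{x:z\in P_0\}$, and define $P'=\{x:z'\in P_0\}$. The pair $(z,z')$ has the law of $(z(0),z(1))$, where
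$$z_k(s)=\cos(s\alpha_k)z_k+\sin(s\alpha_k)\xi_k$$
and $\xi$ is an independent standard Gaussian vector.

We now use the Maurey–Pisier rotation argument. For each $s$, the vector $z(s)$ is standard Gaussian. Its velocity is independent of it and has covariance $\mathrm{diag}(\alpha_k^2)$. Let $f_u$ be $F_{P_0}/u$ clipped to $[0,1]$. Since $F_{P_0}$ is $1$-Lipschitz, Fact 3.1 gives $\mathbb E\|\nabla f_u\|\le\Gamma$. Integrating along the path,
$$\mathbb E|f_u(z')-f_u(z)|\le\frac\tau\Gamma\,\mathbb E\|\nabla f_u\|\le\tau.$$
Letting $u\to0$ gives $\gamma(P\triangle P')\le\tau$. ∎

### 6.3 Proof of Theorem 1.2(2)

Adding points cannot increase the fraction of realized labelings, so we may take $N=\lceil(\frac12+\eta)Kd\log_2\log K\rceil$. Choose $\zeta\in(0,1/4)$ so that the binary entropy of $2\zeta$ is at most $\eta/4$ bits. Then choose $\tau$ so that $2e^2(10\tau)^\zeta\le1/e$.

Let $\mathcal D$ be the cover of Lemma 6.2 with $k=d$, and let $\mathcal C$ be the cover of Lemma 6.3. For large $K$,
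$$|\mathcal D|\le e^{2N},\qquad\log_2|\mathcal C|\le\big(\tfrac12+o(1)\big)Kd\log_2\log K\le(1-\eta/2)N.$$

For each $P'\in\mathcal D$, fix $P''\in\mathcal C$ within distance $6\tau$ of it. The set $\{|F_{P'}|\le2h\}\cup(P'\triangle P'')$ has measure at most $10\tau$. The probability that one of these sets contains more than $\zeta N$ sample points is at most
$$e^{2N}2^N(10\tau)^{\zeta N}\le e^{-N}.$$

Next we bound the number of irregular sample points. A $d\times d$ Gaussian matrix has operator norm above $2\sqrt d+u$ with probability at most $e^{-u^2/2}$. Take $u=3\sqrt{d\log K}$, and note that $\binom Nd\le K^{2d}$. With probability at least $1-K^{-2d}$, every $d$ rows of $X$ form a matrix of norm less than $\Lambda\sqrt d$. Then no unit vector has inner product at least $\Lambda$ in absolute value with $d$ sample points. So every polytope has at most $2Kd\le\zeta N$ irregular sample points.

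On these two events, Lemma 6.1 shows that every polytope agrees with a member of $\mathcal C$ on all but $2\zeta N$ sample points. The number of realized labelings is thus at most
$$|\mathcal C|\,2^{\eta N/4}\le2^{N-\eta N/4}\le2^{N-d}.\qquad∎$$

## 7 Sample complexity

Throughout this section, $D=Kd\log\log K$.

### 7.1 Lower bounds of Theorem 1.1

**Lemma 7.1.** *There is a universal $c_0>0$ such that, for large $K\le e^{2\sqrt d}$, the class $\mathcal P(d,K)$ contains $e^{cD}$ polytopes at pairwise distance at least $c_0$.*

*Proof.* Let $p=c_1/K$, where $c_1$ is a small constant to be chosen. The constants $C_1,C_2,C_3$ below do not depend on $c_1$. Define $t$ by $\gamma((t,\infty))=p$, so that $\log K\le t^2\le4\log K\le8\sqrt d$.

Put $A_w=\{x:\langle w,x\rangle>t\}$. For unit vectors, $\gamma(A_w\cap A_{w'})=p\,\kappa(\langle w,w'\rangle)$. With $q$ as in (2), Lemma 3.5 and the bound $t^4\le64d$ give
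$$\big(\mathbb E\kappa(q)^2\big)^{1/2}\le C_1p.\tag{3}$$

Let $\lambda=(d\log t)/10$. We claim that, for all $q$,
$$\lambda\kappa(q)\le C_2\lambda p+\frac d8\log\frac1{1-q^2}.$$

- For $q\le1/t^2$, this follows from the second bound of Lemma 3.5.
- For $1/t^2<q\le1-1/t$, the first bound gives $\lambda\kappa(q)\le\lambda e^{-t/4}\le d/(8t^4)\le dq^2/8$.
- For $q>1-1/t$, use $\kappa\le1$ and $1-q^2\le2/t$.

Let $Y=(\lambda\kappa(q)-C_2\lambda p)_+$. Then $Y\le\lambda\kappa(q)$ and $e^{2Y}\le(1-q^2)^{-d/4}$. Since $e^Y\le1+Ye^Y$, the Cauchy–Schwarz inequality with (2) and (3) gives $\mathbb Ee^Y\le1+C\lambda p$. Hence
$$\mathbb Ee^{\lambda\kappa(q)}\le e^{C_3\lambda p}.$$

Let $W=(w_1,\dots,w_K)$ consist of independent uniform unit vectors, and let $A_W=\bigcup_jA_{w_j}$. Say that $W$ *absorbs* $w'$ if $\gamma(A_{w'}\cap A_W)\ge p/2$. This requires $\sum_j\kappa(\langle w_j,w'\rangle)\ge1/2$. For fixed $w'$ and small $c_1$, it has probability at most
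$$e^{-\lambda/2+C_3c_1\lambda}\le e^{-\lambda/4}.$$

Call $W$ *good* if it absorbs at most a $4e^{-\lambda/4}$ fraction of the sphere and
$$\sum_{j<l}\gamma(A_{w_j}\cap A_{w_l})\le4C_1c_1^2.$$
By (3) and Markov's inequality, $W$ is good with probability at least $1/2$.

Suppose that $W'$ is good and that $W$ absorbs fewer than half of its vectors. For small $c_1$, Bonferroni's inequality gives
$$\gamma(A_{W'}\setminus A_W)\ge Kp/4-4C_1c_1^2\ge c_1/8=:c_0.$$
For a fixed good $W$, the good tuples $W'$ with $\gamma(A_W\triangle A_{W'})<c_0$ therefore have probability at most $2^K(4e^{-\lambda/4})^{K/2}$. So a maximal $c_0$-separated family of good tuples has size at least $\frac124^{-K}e^{\lambda K/8}\ge e^{cD}$. Take the complements of the sets $A_W$. ∎

*Proof of the lower bounds.* For the agnostic case, choose a uniformly random member of the packing. Flip each of its labels independently with probability $\frac12-\xi$, where $\xi=2\varepsilon/c_0$. A classifier with excess error at most $\varepsilon$ is within distance $c_0/4$ of the target, and so identifies it. Each example carries at most $4\xi^2$ nats of information about the target. Fano's inequality gives $n_{\rm ag}=\Omega(D/\varepsilon^2)$.

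For the realizable case, take the packing of $\mathcal P(d-1,K-1)$ on the first $d-1$ coordinates. Intersect each member with a fixed halfspace of measure $\xi=4\varepsilon/c_0$ that depends only on the last coordinate. The resulting polytopes are $4\varepsilon$-separated. Each example carries at most $\xi\log2$ nats, so Fano's inequality gives $n_{\rm re}=\Omega(D/\varepsilon)$. ∎

### 7.2 Upper bounds from covers

By Lemma 6.2, for each $k\ge0$ there is a $2^{-k}$-cover $\mathcal C_k\subseteq\mathcal P(d,K)$ with $\log|\mathcal C_k|\le H_k:=C(k+1)D$. Let $\ell=\lceil\log_2(4/\varepsilon)\rceil$, and let the learner minimize the empirical error over $\mathcal C_\ell$.

In the realizable case, some member of $\mathcal C_\ell$ has error at most $\varepsilon/4$. Multiplicative Chernoff bounds and a union bound show that $O(\log|\mathcal C_\ell|/\varepsilon)$ examples suffice [BI91]. Lemma 6.2 gives $\log|\mathcal C_\ell|=O(Kd\log(\log K/\varepsilon))$. This proves the general bound on $n_{\rm re}$.

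In the agnostic case, link each member of $\mathcal C_k$ to a nearest member of $\mathcal C_{k-1}$. The difference of their losses is bounded by $1$ and has variance at most $2^{1-k}$. Apply Bernstein's inequality to every link and to every member of $\mathcal C_0$. With probability at least $3/4$ over $n$ examples, the empirical and true errors of every member of $\mathcal C_\ell$ differ by at most
$$C\sum_{k=0}^{\ell}\Big(\sqrt{\frac{2^{-k}H_k}{n}}+\frac{H_k}{n}\Big)\le C\Big(\sqrt{\frac Dn}+\frac{D\ell^2}{n}\Big).$$
This is at most $\varepsilon/4$ when $n\ge CD/\varepsilon^2$. Hence $n_{\rm ag}=O(D/\varepsilon^2)$.

### 7.3 The tight realizable bound

The remaining claim of Theorem 1.1 rests on the following estimate.

**Proposition 7.2.** *Let $d\ge K^3$, $N=\lceil20D\rceil$ and $M=\lceil3\sqrt d\rceil$. The probability that $\mathcal P(d,K)$ shatters $N$ Gaussian points is at most $e^{-MN}$.*

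Its proof needs some definitions and two lemmas. We use the notation of Section 6.1 with $\tau=e^{-62}$.

For every subspace $E$ of dimension $k\le2KM\le8d^{5/6}$, fix two nets of the unit sphere of $E^\perp$. The net $\mathcal N_E$ has mesh $h/\Lambda$ and size at most $Q^d$. The net $\mathcal M_E$ has mesh $1/2$ and size at most $5^d$.

Let $x^E$ denote the projection of $x$ onto $E$. A *table* is an array $b_{ij}=[\beta_j(x_i^E)]$, where $\beta_1,\dots,\beta_K$ are affine functions on $E$. The set of tables depends only on the projections $x_i^E$.

Each column of a table is determined by the comparisons $\beta_j(x_i^E)\le g$ with the grid points $g$. These comparisons are the labeling of at most $NQ$ points of $E\times\mathbb R$ by a halfspace. By Sauer's lemma there are at most $(NQ)^{K(k+2)}\le e^{Kd}$ tables. The number of pairs consisting of a tuple in $\mathcal N_E^K$ and a table is therefore at most
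$$(eQ)^{Kd}\le2^{N/10}.\tag{4}$$

A *witness for $E$* is a tuple of one of the following two types.

- **Type A:** $(v_j)\in\mathcal N_E^K$ such that, for some table, at least $N/20$ indices $i$ satisfy $|\max_j(\langle v_j,x_i\rangle-b_{ij})|\le2h$.
- **Type B:** $(e_j)\in\mathcal M_E^{2K}$ such that $\sum_i(\max_j|\langle e_j,x_i\rangle|-\Lambda/4)_+\ge N\Lambda/80$.

**Lemma 7.3.** *If the sample is shattered, then every such $E$ has a witness.*

*Proof.* Suppose that $E$ has none, and consider any labeling. After a small perturbation, it is realized by a polytope with no normal in $E$. Its constraints can be written as $\langle w_j,x\rangle\le\beta_j(x^E)$, with unit vectors $w_j\in E^\perp$ and affine functions $\beta_j$. Round $w_j$ to $v_j\in\mathcal N_E$, and let $(b_{ij})$ be the table of the $\beta_j$. All test vectors lie in $E^\perp$.

Partition the irregular indices into sets $T_1,\dots,T_{2K}$ according to a test vector that they fail. A suitable signed sum of the points in $T_j$ has a projection onto $E^\perp$ of norm at least $\Lambda|T_j|$. Hence some $e_j\in\mathcal M_E$ satisfies
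$$\sum_{i\in T_j}\big(|\langle e_j,x_i\rangle|-\Lambda/4\big)\ge\Lambda|T_j|/4.$$
There is no witness of type B, so fewer than $N/20$ points are irregular.

There is also no witness of type A. By Lemma 6.1, applied to each point separately, the labeling differs in at most $N/10$ places from the one given by the signs of $\max_j(\langle v_j,x_i\rangle-b_{ij})$. A Hamming ball of radius $N/10$ has at most $2^{N/2}$ elements. By (4), there are then at most $2^{0.6N}$ labelings, a contradiction. ∎

**Lemma 7.4.** *Fix $E$. Conditioned on $x_1^E,\dots,x_N^E$, the expected number of witnesses for $E$ is at most $e^{-N}$.*

*Proof.* The conditioning fixes the tables. The projections onto $E^\perp$ remain independent standard Gaussians.

For a fixed tuple and table, each index satisfies the condition of type A independently with probability at most $4\tau$, by Fact 3.1. By (4), type A contributes at most
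$$2^{N/10}\,2^N(4\tau)^{N/20}\le e^{-2N}.$$

For a fixed tuple in $\mathcal M_E^{2K}$, let $Y_i$ be the $i$-th summand in the definition of type B. Since $\Lambda/4\ge2.5\sqrt{\log K}$, we have $\mathbb Ee^{Y_i}\le1+2Ke^{-\Lambda^2/32}\le2$. So, for large $K$, type B contributes at most
$$5^{2Kd}\,2^Ne^{-N\Lambda/80}\le e^{-2N}.\qquad∎$$

*Proof of Proposition 7.2.* A *chain* is a sequence of tuples, each of which is a witness for the span of all the earlier ones. The first tuple is a witness for $\{0\}$. By Lemma 7.3, a shattered sample has a chain of length $M$.

The nets are deterministic, so the candidate sequences of each length form a fixed finite set. Whether a given sequence is a chain depends only on the projections of the sample onto its span. Condition on these projections and apply Lemma 7.4. This shows that increasing the length by one multiplies the expected number of chains by at most $e^{-N}$. The expected number of chains of length $M$ is thus at most $e^{-MN}$. ∎

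*Proof of the last claim of Theorem 1.1.* Let $N$ be as above and $n=\lceil16N/\varepsilon\rceil$. Since $\varepsilon\ge e^{-\sqrt d}$, we have $\binom nN\le e^{2N\sqrt d}$. Proposition 7.2 and a union bound give $\Pr[D_n\ge N]\le e^{-N\sqrt d}$. Therefore
$$\mathbb ED_n\le N+ne^{-N\sqrt d}\le2N.$$
The learner of Fact 3.4 has expected error at most $4N/n\le\varepsilon/4$. By Markov's inequality, $n_{\rm re}\le n=O(D/\varepsilon)$. ∎

## 8 Open questions and future work

### 8.1 Open questions

**More facets.** Theorem 1.2 and the tight realizable bound assume $d\ge K^3$. Do they extend to $K=e^{o(\sqrt d)}$? In that range, Theorem 1.1 determines $n_{\rm re}$ only when $1/\varepsilon$ is at most a fixed power of $\log K$.

**The constant for majorities.** Theorem 1.3 is a factor of two below the counting bound, and we do not determine the exact constant.

### 8.2 Future work

**Other distributions.** Our proofs use Gaussian concentration and Nazarov's inequality. It would be interesting to know whether the $\log\log K$ law holds for uniform inputs on the Boolean cube.

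**Running time.** The regions of Section 5 are found by an existence argument, and our learners are not efficient. We do not know whether a polynomial-time algorithm can store an unbounded number of labels per weight in a polytope.
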